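\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Gre}{GrE}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ex}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\MP}{\mu^{\mathrm{MP}}}

\title{The Marchenko--Pastur law for the Grassmannian ensemble by one integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho$ be the normalized partial trace, over the second factor, of the projection onto a uniformly random $n$-dimensional subspace of $\mathbb{C}^{d_A}\otimes\mathbb{C}^{d_B}$. It is known that if $n$ is fixed and $d_A,d_B\to\infty$ with $d_A/d_B\to c\in(0,\infty)$, then the empirical spectral measure of $d_A\rho$ converges to the Marchenko--Pastur law with parameter $c/n$. We give a short, self-contained proof. One integration by parts on the Grassmannian bounds the mean square distance between the normalized trace of the resolvent and its Marchenko--Pastur value, in every dimension. This gives convergence in probability, and almost sure convergence along sequences with $\sum d_B^{-2}<\infty$. The proof uses no Weingarten calculus, Wishart matrices or concentration inequalities, and it needs no separate variance estimate.
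\end{abstract}

\section{Introduction}

A standard model of a random mixed state is the marginal of a uniformly random unit vector in a bipartite Hilbert space $\mathcal{H}=\mathcal{H}_A\otimes\mathcal{H}_B$. This is the \textit{induced ensemble}, whose average entropy is given by Page's formula \cite{Page}. Such a state is a Wishart matrix divided by its trace, so its limiting spectrum can be read off from the theorem of Marchenko and Pastur \cite{MP}; see \cite{Nechita}.

The \textit{Grassmannian ensemble} is obtained by replacing the vector with a subspace. Write $d_A$ and $d_B$ for the dimensions of the factors and $m=d_Ad_B$. If $P$ is the orthogonal projection onto a uniformly random $n$-dimensional subspace of $\mathcal{H}$, the state in question is
\[
\rho=\frac1n\Tr_B(P).
\]
Gadhave, Ghorbanpour, Hickey, Khalkhali, Klingler, Pagliaroli and Parks \cite[Theorem 6]{GrE} show that for fixed $n$, as $d_A,d_B\to\infty$ with $d_A/d_B\to c\in(0,\infty)$, the empirical spectral measure of $d_A\rho$ converges in probability to the Marchenko--Pastur law $\MP_{c/n}$. Their abstract states almost sure convergence. They compute all moments by Weingarten calculus, identify the leading terms with non-crossing permutations, and estimate the variance by a second expansion. The same limit, in the almost sure sense, was obtained earlier from the Weingarten formula by Collins and Nechita \cite[Section 5]{CN}, in the language of random quantum channels.

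The other known approach is comparison with a Wishart matrix. Building on \cite{KNPPZ}, Pawela, Pucha{\l}a and \.Zyczkowski \cite[Theorem 1]{PPZ} prove a more general result, which allows $n$ to grow and includes a semicircular regime. They write $\rho$ as a conditional expectation of a Wishart matrix, and then use the genus expansion and concentration of measure on the unitary group. They also bound $\rho$ between two multiples of a Wishart matrix \cite[Lemma 4(i)]{PPZ}, which quickly reduces the case of fixed $n$ to the Marchenko--Pastur theorem. That theorem is essentially the case $n=1$ of the problem, and the reduction leaves the work in its proof. Even the short proof in \cite{Yaskov} has two parts: a computation of the mean and a martingale estimate of the fluctuations.

In this work we treat all $n$ directly, without assuming any result from random matrix theory. For $1\le n\le m$, $t>0$ and $s=d_A/(nd_B)$, we prove that
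\begin{equation}\label{eq:main}
\ex\left[\left(\frac1{d_A}\Tr(I_A+td_A\rho)^{-1}-\int\frac{d\MP_s(x)}{1+tx}\right)^2\right]\le\frac1{d_B^2}+\frac{2t^2}{nm}.
\end{equation}
Both forms of the limit theorem follow from this inequality. The idea is that the quadratic equation characterizing $\MP_s$ appears as the divergence of the resolvent times $P$, up to an error of at most $1/d_B$. We integrate this divergence against the difference in \eqref{eq:main} itself, which controls the mean and the fluctuations in one step. The exact moment formulas and the asymptotic freeness theorem of \cite{GrE} are neither used nor reproved.

The general technique is classical. Resolvent identities were combined with integration by parts by Pastur \cite{Pastur} for Gaussian matrices, and by Pastur and Vasilchuk \cite{PV} for sums of Haar-rotated matrices; these works also derive variance bounds from such identities. The idea of estimating the error in a self-consistent equation directly appears in Chatterjee's form of Stein's method \cite{Chatterjee} and in the recursive moment estimates of Lee and Schnelli \cite{LS}. Our contribution is the divergence computation for the partial trace and the resulting proof of \eqref{eq:main}.

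Section 2 contains the integration by parts formula and the divergence computation. In Section 3 we deduce \eqref{eq:main} and the limit theorem, and then recover the asymptotics of the average entropy.

\section{Grassmannian ensemble}

Let $\mathcal{H}=\mathbb{C}^{d_A}\otimes\mathbb{C}^{d_B}$ and $1\le n\le m=d_Ad_B$. We regard the Grassmannian as the compact set of orthogonal projections of rank $n$ on $\mathcal{H}$. Throughout, $P=UP_0U^*$, where $P_0$ is a fixed projection of rank $n$ and $U$ is a Haar-distributed unitary. The only property of the law of $P$ that we use is its invariance under unitary conjugation.

\begin{definition}[\cite{GrE}]
The \textit{Grassmannian ensemble} $\Gre(n,d_A;d_B)$ is the law of the density matrix $\rho=\frac1n\Tr_B(P)$.
\end{definition}

Put $J_{kl}=I_A\otimes\ket{k}\bra{l}$ for $1\le k,l\le d_B$. For operators $T$ on $\mathcal{H}$ and $X$ on $\mathbb{C}^{d_A}$, we have
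\begin{equation}\label{eq:ptrace}
\Tr\big((X\otimes I_B)T\big)=\Tr\big(X\Tr_B(T)\big),\qquad \Tr_B(T)\otimes I_B=\sum_{k,l}J_{kl}\,T\,J_{lk},
\end{equation}
as one checks on elementary tensors $T$.

\subsection{Integration by parts}

All functions of $P$ that we differentiate, whether scalar or matrix valued, are rational in the entries of $P$, with denominators that do not vanish on the Grassmannian. For such a function $F$ and a fixed $m\times m$ matrix $H$, set
\[
D_HF(P)=\frac{d}{du}\Big|_{u=0}F\big(e^{uH}Pe^{-uH}\big).
\]
Then $D_H$ satisfies the product rule, $D_HP=HP-PH$, and $D_HF$ is complex linear in $H$ by the chain rule.

Fix an orthonormal basis $\{\ket{\alpha}\}$ of $\mathcal{H}$ and write $D_{\alpha\beta}$ for $D_H$ with $H=\ket{\alpha}\bra{\beta}$. For a scalar function $F$ and an $m\times m$ matrix function $M$, define
\[
\dv M=\sum_{\alpha,\beta}D_{\alpha\beta}M_{\alpha\beta},\qquad D_MF=\sum_{\alpha,\beta}M_{\alpha\beta}\,D_{\alpha\beta}F.
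\]
Thus $D_MF$ is found by computing $D_HF$ and then substituting $H=M(P)$. Since $\sum_{\alpha,\beta}\bra{\alpha}X\ket{\alpha}\bra{\beta}Y\ket{\beta}=\Tr X\Tr Y$, divergences are computed by the following rule:
\begin{equation}\label{eq:rule}
\text{if}\quad D_HM=\sum_iX_iHY_i\quad\text{for all }H,\qquad\text{then}\quad\dv M=\sum_i\Tr X_i\,\Tr Y_i.
\end{equation}

\begin{lemma}\label{lem:ibp}
For $F$ and $M$ as above, $\ex[F\dv M]=-\ex[D_MF]$.
\end{lemma}

\begin{proof}
Let $f$ be a scalar function of the above kind. If $H^*=-H$, then $e^{uH}$ is unitary for real $u$, so $\ex[f(e^{uH}Pe^{-uH})]$ does not depend on $u$. By compactness we may differentiate under the expectation, which gives $\ex[D_Hf]=0$. Anti-Hermitian matrices span all matrices over $\mathbb{C}$, so this holds for every $H$. Take $H=\ket{\alpha}\bra{\beta}$ and $f=FM_{\alpha\beta}$, and sum over $\alpha$ and $\beta$.
\end{proof}

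\subsection{The resolvent and its divergence}

Fix $t>0$ and put
\[
R_A=(I_A+td_A\rho)^{-1},\qquad R=R_A\otimes I_B,\qquad g=\frac1{d_A}\Tr R_A=\frac1m\Tr R.
\]
Since $\rho\ge0$, we have $0\le R\le I$ and $0\le g\le1$. We will use the identities
\begin{equation}\label{eq:traces}
\Tr(RJ_{kl})=\delta_{kl}\,d_Ag,\qquad t\Tr(RP)=nt\Tr(R_A\rho)=n(1-g),
\end{equation}
the last of which follows from $td_AR_A\rho=I_A-R_A$. Finally, let
\[
s=\frac{d_A}{nd_B},\qquad q(x)=tx-(1-x)-stx(1-x).
\]

\begin{prop}\label{prop:div}
At every point of the Grassmannian,
\[
\frac{t}{nm}\dv(RP)=q(g)+\varepsilon\quad\text{with}\quad0\le\varepsilon\le\frac1{d_B},\qquad\text{and}\qquad|D_{RP}\,g|\le t.
\]
\end{prop}

\begin{proof}
Differentiating the inverse and using \eqref{eq:ptrace}, we get
\begin{equation}\label{eq:DR}
D_HR=-\frac{td_A}{n}\sum_{k,l}RJ_{kl}(HP-PH)J_{lk}R.
\end{equation}
As $D_H(RP)=RHP-RPH+(D_HR)P$, the rule \eqref{eq:rule} gives
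\begin{align*}
\dv(RP)={}&\Tr R\,\Tr P-m\Tr(RP)-\frac{td_A}{n}\sum_{k,l}\Tr(RJ_{kl})\Tr(PJ_{lk}RP)\\
&+\frac{td_A}{n}\sum_{k,l}\Tr(RJ_{kl}P)\Tr(J_{lk}RP).
\end{align*}
By \eqref{eq:traces}, $\sum_kJ_{kk}=I$ and $P^2=P$, the first sum equals $d_Ag\Tr(RP)$. After multiplication by $t/(nm)$, the three terms on the first line therefore become $tg$, $-(1-g)$ and $-stg(1-g)$. These add up to $q(g)$.

The second sum is $\sum_{k,l}|\Gamma_{kl}|^2$, where $\Gamma_{kl}=\Tr(RJ_{kl}P)$. The matrix $\Gamma$ has trace $\Tr(RP)$. It is positive semidefinite, because
\[
\sum_{k,l}z_k\bar z_l\,\Gamma_{kl}=\Tr\big((R_A\otimes\ket{z}\bra{z})P\big)\ge0,\qquad z\in\mathbb{C}^{d_B}.
\]
Hence $\sum_{k,l}|\Gamma_{kl}|^2=\Tr(\Gamma^2)\le(\Tr\Gamma)^2$, and the remaining term $\varepsilon$ satisfies
\[
0\le\varepsilon\le\frac{d_A}{n^2m}\big(t\Tr(RP)\big)^2=\frac{(1-g)^2}{d_B}\le\frac1{d_B}.
\]

For the last assertion, take the trace of \eqref{eq:DR} and divide by $m$. Since $R$ commutes with each $J_{kl}$ and $\sum_{k,l}J_{lk}J_{kl}=d_BI$, we find $D_Hg=-\frac tn\Tr\big(R^2(HP-PH)\big)$. Substituting $H=RP$ gives
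\[
D_{RP}\,g=-\frac tn\Tr\big(R^2(I-P)R\,P\big).
\]
This has modulus at most $t$, because $\|R^2(I-P)R\|\le1$ and $P$ is an orthogonal projection of rank $n$.
\end{proof}

\section{The limiting distribution of eigenvalues}

Let $\mu_{d_A\rho}=\frac1{d_A}\sum_{i}\delta_{\lambda_i(d_A\rho)}$ be the empirical spectral measure of $d_A\rho$, so that $g=\int(1+tx)^{-1}d\mu_{d_A\rho}(x)$. We first recall two standard facts about this form of the Stieltjes transform, with proofs for completeness.

\subsection{The Marchenko--Pastur law}

For $s>0$, put $a=(1-\sqrt s)^2$ and $b=(1+\sqrt s)^2$. The Marchenko--Pastur law is the probability measure
\[
\MP_s=\max\Big\{1-\frac1s,0\Big\}\delta_0+\frac{\sqrt{(b-x)(x-a)}}{2\pi sx}\mathbf{1}_{[a,b]}(x)\,dx.
\]
We write $\gamma_s(t)=\int(1+tx)^{-1}d\MP_s(x)$, a number in $(0,1]$.

\begin{lemma}\label{lem:root}
For $t>0$, the number $\gamma=\gamma_s(t)$ depends continuously on $s>0$, and
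\[
(x-\gamma)\,q(x)\ge(x-\gamma)^2\qquad\text{for all }x\ge0.
\]
\end{lemma}

\begin{proof}
Put $w=1+s+1/t$. The substitution $x=1+s+y$ leads to the usual semicircle integral:
\[
1-\gamma=\int\frac{x\,d\MP_s(x)}{x+1/t}=\frac1{2\pi s}\int_{-2\sqrt s}^{2\sqrt s}\frac{\sqrt{4s-y^2}}{w+y}\,dy=\frac{w-\sqrt{w^2-4s}}{2s}.
\]
This is continuous in $s$, and it is a root of $q(1-v)=t(sv^2-wv+1)$. So $q(\gamma)=0$. Since $q$ has leading coefficient $st$ and $q(0)=-1$, we have $q(x)=(x-\gamma)(stx+1/\gamma)$. The second factor is at least $1$ for $x\ge0$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $\mu_j$ and $\mu$ be probability measures on $[0,\infty)$, and let $f_t(x)=(1+tx)^{-1}$. If $\int f_t\,d\mu_j\to\int f_t\,d\mu$ for every rational $t>0$, then $\mu_j\to\mu$ weakly.
\end{lemma}

\begin{proof}
We have $(t-u)f_tf_u=tf_t-uf_u$, and $f_u\to f_t$ uniformly as $u\to t$. So the closed linear span of these functions is an algebra, and by the Stone--Weierstrass theorem it is $C_0([0,\infty))$. Thus $\mu_j\to\mu$ vaguely, and hence weakly, as $\mu$ has mass one.
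\end{proof}

\subsection{Asymptotics}

We now prove \eqref{eq:main}.

\begin{prop}\label{prop:bound}
Let $\rho\sim\Gre(n,d_A;d_B)$ with $1\le n\le m$, and let $s=d_A/(nd_B)$. For every $t>0$,
\[
\ex\big[(g-\gamma_s(t))^2\big]\le\frac1{d_B^2}+\frac{2t^2}{nm}.
\]
\end{prop}

\begin{proof}
Put $Z=g-\gamma_s(t)$. We use Lemma \ref{lem:root}, then Proposition \ref{prop:div}, and then Lemma \ref{lem:ibp} with $F=Z$ and $M=RP$:
\[
\ex[Z^2]\le\ex[Zq(g)]=\frac t{nm}\ex[Z\dv(RP)]-\ex[Z\varepsilon]=-\frac t{nm}\ex[D_{RP}\,g]-\ex[Z\varepsilon].
\]
Since $|D_{RP}\,g|\le t$ and $|Z\varepsilon|\le\frac12Z^2+\frac12d_B^{-2}$, the right side is at most $\frac{t^2}{nm}+\frac12\ex[Z^2]+\frac12d_B^{-2}$. Rearranging proves the claim.
\end{proof}

\begin{theorem}\label{thm:MP}
Let $\rho\sim\Gre(n,d_A;d_B)$, where $(n,d_A,d_B)$ runs through a sequence with
\[
d_B\to\infty,\qquad\frac{d_A}{nd_B}\to s_0\in(0,\infty).
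\]
Then $\int\varphi\,d\mu_{d_A\rho}\to\int\varphi\,d\MP_{s_0}$ in probability for every bounded continuous $\varphi$. If $\sum d_B^{-2}<\infty$ along the sequence, then $\mu_{d_A\rho}\to\MP_{s_0}$ weakly almost surely, whatever the joint law of the states.

In particular, if $n$ is fixed and $d_A,d_B\to\infty$ with $d_A/d_B\to c\in(0,\infty)$, then $\mu_{d_A\rho}$ converges to $\MP_{c/n}$ in probability, and almost surely when the sequence is indexed by $d_A$ or by $d_B$.
\end{theorem}

\begin{proof}
Suppose first that $\sum d_B^{-2}<\infty$. Since $nm=sn^2d_B^2\ge sd_B^2$ and $s\to s_0>0$, the bounds in Proposition \ref{prop:bound} are summable. Hence, almost surely, $\sum(g-\gamma_s(t))^2<\infty$ for every rational $t>0$. As $\gamma_s(t)\to\gamma_{s_0}(t)$, Lemma \ref{lem:cont} gives $\mu_{d_A\rho}\to\MP_{s_0}$ almost surely. In general, every subsequence has a further subsequence along which $\sum d_B^{-2}<\infty$, and convergence in probability follows.
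\end{proof}

\begin{remark}
The summability condition can be weakened. Taking $F=Z^3$ in the proof of Proposition \ref{prop:bound} gives $\ex[Z^4]\le\frac{3t^2}{nm}\ex[Z^2]+d_B^{-1}\ex[|Z|^3]$. By H\"older's inequality, $\ex[Z^4]^{1/2}\le d_B^{-2}+6t^2/(nm)$, so $\sum d_B^{-4}<\infty$ suffices. For fixed $n$ and $d_A/d_B\to c\in(0,\infty)$, this covers every sequence of distinct pairs $(d_A,d_B)$, since each value of $d_B$ then occurs $O(d_B)$ times.
\end{remark}

\subsection{The average entropy}

The asymptotics of the von Neumann entropy $S(\rho)=-\Tr(\rho\log\rho)$ are deduced in \cite[Section 3.4]{GrE} from the limit theorem and a bound on the second moment. Proposition \ref{prop:div} also supplies that bound, so this application needs no Weingarten calculus either.

\begin{corollary}
Let $\rho\sim\Gre(n,d_A;d_B)$, with $d_B\to\infty$ and $d_A/(nd_B)\to s_0\in(0,\infty)$. Then
\[
\log d_A-\ex[S(\rho)]\longrightarrow\int x\log x\,d\MP_{s_0}(x)=\begin{cases}s_0/2,&s_0\le1,\\ \log s_0+1/(2s_0),&s_0\ge1.\end{cases}
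\]
\end{corollary}

\begin{proof}
Lemma \ref{lem:ibp} with $F=1$ and Proposition \ref{prop:div} give $\ex[q(g)]=-\ex[\varepsilon]\le0$. Let $M_2=\int x^2d\mu_{d_A\rho}$. In fixed dimensions, as $t\to0$, we have $g=1-t+t^2M_2+O(t^3)$ uniformly in $P$, and so $q(g)=t^2(M_2-1-s)+O(t^3)$. Therefore $\ex[M_2]\le1+s$.

The averaged measures $\ex[\mu_{d_A\rho}]$ thus have bounded second moments, and they converge weakly to $\MP_{s_0}$ by Theorem \ref{thm:MP}. The function $x\log x$ is continuous on $[0,\infty)$ and is $o(x^2)$ at infinity, so its integrals against these measures converge. Finally, $\int x\log x\,d\mu_{d_A\rho}=\log d_A-S(\rho)$. The stated value of the limiting integral is \cite[equation (9)]{CN} with parameter $1/s_0$, after a dilation by $s_0$.
\end{proof}

\end{document}
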